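# The fully random XY model: real versus complex couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted XY model has complex couplings, whereas the classical XY spin glass has real ones. We ask whether thermodynamics can tell them apart. We take i.i.d. centered couplings $W$ on the complete graph, with $\mathbb E|W|^2=1$, $\mathbb EW^2=\kappa\in[0,1]$ and finite fourth moment, and a uniformly random signal with signal-to-noise ratio $\lambda\le1$. We prove that the limiting free entropy at every temperature, and the ground state energy, do not depend on $\kappa$. They are given by a scalar Parisi formula. The main step is to show that for $\kappa>0$ there is no quadrupolar order at any temperature. The same argument proves isotropy and a scalar Parisi formula for the zero-field $n$-vector Sherrington–Kirkpatrick model, for every $n\ge2$.

## I. Introduction

An XY spin is a point $x_i=e^{i\theta_i}$ of the unit circle, and there are two customary ways to build a glass from such spins. The XY spin glass has energy $\sum J_{ij}\cos(\theta_i-\theta_j)$ with real random $J_{ij}$ [1, 2]. The gauge glass has energy $\sum\cos(\theta_i-\theta_j-\phi_{ij})$ with random phases [3]. The planted XY model of Chen, Huang, Piccioli and Zdeborová [4] is of the second kind. Its couplings are complex Gaussian noise plus a signal, and the signal is invisible in the fully random phase $\lambda<1$.

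Ref. [4] distinguishes its model from the one with real couplings, and their symmetries do differ. Circular complex couplings are invariant in law under the rotation of a single spin. Real couplings allow only its reversal, but they give the energy a global reflection symmetry. We ask whether the free entropies differ too.

There is a concrete way in which they could. With real couplings, spins that gather around an axis have an energy of larger variance, up to twice as large. In the units of [4], such *quadrupolar* configurations dominate the annealed partition function when $\hat\lambda>2$. Zero-field replica calculations take the order parameters to be isotropic [1, 2], and under that ansatz the two models obey the same equations. Symmetry alone does not justify the ansatz: the corresponding color symmetry of the Potts glass can break when there are many colors [5].

On the rigorous side, Panchenko [6] expressed the free entropy of vector spin glasses as a supremum over self-overlap matrices of an infimum over matrix-valued paths. Chen and Mourrat [7] treated general convex interactions. Symmetric optimal paths have been obtained when the self-overlap is constrained to be symmetric [8], or when its effect is subtracted from the Hamiltonian [9–11]. These results leave the supremum undecided. To our knowledge, it has not been determined at low temperature for the $n$-vector model with any $n\geq2$.

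We prove that the supremum is attained only at the isotropic matrix, at every temperature. For each self-overlap we build a trial path for Guerra's bound [12] that switches on the spin directions one after another. The Parisi parameter is multiplied by the fraction of active directions, much as Talagrand halves it in his bound for two coupled replicas [13]. The difference from the isotropic solution then has a sign, by an inequality of Griffiths–Hurst–Sherman (GHS) type [14]. This upper bound is the new part of the proof. The matching lower bound adapts the differentiability argument of [8, 9, 11].

Section II defines the models and Section III states the results. Section IV proves the upper bound and Section V the lower bound. Section VI discusses what remains open. The supporting proofs are in the appendices.

## II. Definition of the model

As in [4], the data and the Hamiltonian are
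$$
Y_{ij}=\sqrt{\frac\lambda N}\,x_i^\star\overline{x_j^\star}+W_{ij},\qquad
H(x)=2\sqrt{\frac{\hat\lambda}N}\sum_{i<j}\operatorname{Re}\big(Y_{ij}\overline{x_i}x_j\big).\tag{1}
$$
The $x_i^\star$ are i.i.d. uniform on the circle and independent of $W$. The matrix $W$ is Hermitian with zero diagonal. Its entries above the diagonal are i.i.d., with a fixed law such that
$$
\mathbb EW_{ij}=0,\qquad \mathbb E|W_{ij}|^2=1,\qquad \mathbb EW_{ij}^2=\kappa\in[0,1],\qquad \mathbb E|W_{ij}|^4<\infty .
$$
The model of [4] and the fully connected gauge glass have $\kappa=0$. The XY spin glass has $\kappa=1$. We write $\beta=\hat\lambda^{1/2}$.

We also consider the **$n$-vector model**, with spins on the unit sphere of $\mathbb R^n$, real couplings as above, and
$$
H(x)=\beta\sqrt{\frac{2n}N}\sum_{i<j}W_{ij}\,x_i\cdot x_j.\tag{2}
$$
For (2) we set $\kappa=1$. For (1) we set $n=2$ and identify $\mathbb C$ with $\mathbb R^2$.

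In both models $Z=\int e^{H}dx$, where $dx$ is the uniform probability measure, and $\langle\cdot\rangle$ is the Gibbs average. The energy per spin is $E=H/(\beta N)$, and ground states maximize it. The overlap matrix and the self-overlap are
$$
A(x,x')=\frac1N\sum_ix_i\,x_i'^{\,\mathsf T},\qquad Q(x)=A(x,x).
$$
For matrices, $A\cdot B$ is the entrywise inner product, $|A|$ is the associated norm, and $A^\circ=A-(\operatorname{tr}A/n)I$. Thus $\operatorname{tr}Q=1$, and $Q^\circ$ is the quadrupolar order parameter.

Suppose that $W$ is Gaussian and there is no signal. Adding an independent Gaussian constant of bounded variance to $H/\beta$ gives a centered Gaussian process $U$ with
$$
\mathbb E\,U(x)U(x')=N\xi\big(A(x,x')\big).
$$
In model (2), $\xi(A)=n|A|^2$. In model (1),
$$
\xi(A)=|R|^2+\kappa|S|^2,\qquad R=\frac1N\sum_i\overline{x_i}x_i',\qquad S=\frac1N\sum_ix_ix_i',
$$
and $|R|^2+|S|^2=2|A|^2$. In both cases $\xi$ is a quadratic form with $0\le\xi(A)\le n|A|^2$. Its bilinear form satisfies
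$$
\xi(A,B)=\operatorname{tr}A\,\operatorname{tr}B+\kappa n\,A\cdot B^\circ\qquad\text{for symmetric }B.\tag{3}
$$

## III. Free entropy and order parameters

### A. The scalar formula

Let $\gamma:[0,1)\to[0,\beta]$ be a nondecreasing, right-continuous step function. Let $\phi$ solve, on $[0,1]\times\mathbb R^n$,
$$
\partial_t\phi+\Delta\phi+\gamma(t)|\nabla\phi|^2=0,\qquad \phi(1,h)=\frac1\beta\log\int_{S^{n-1}}e^{\beta h\cdot x}dx.\tag{4}
$$
The solution is the one given by the Cole–Hopf formula on each step. Define
$$
\mathcal P(\gamma)=\phi(0,0)-\int_0^1t\gamma(t)\,dt,\qquad \mathcal P_n(\beta)=\inf_\gamma\mathcal P(\gamma).
$$

**Theorem 1.** *Consider model (1) with $\lambda\le1$, or model (2) with $n\ge2$. For every $\beta>0$,*
$$
\frac1N\log Z\longrightarrow\beta\,\mathcal P_n(\beta)\quad\text{in }L^2 .
$$
*Moreover, $\max_xE(x)$ converges in probability to $e_n=\lim_{\beta\to\infty}\mathcal P_n(\beta)$. In particular, for model (1) neither limit depends on $\kappa\in[0,1]$.*

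To connect with [4], take $n=2$ and let $\gamma/\beta$ take the values $0,s,1$. Then $\beta\mathcal P(\gamma)=\hat\lambda/2+\Phi_{\rm 1RSB}/s$, where $\Phi_{\rm 1RSB}$ is the replicated free entropy of [4] at zero magnetization. The hierarchy begun there therefore also solves the model with real couplings.

### B. Quadrupolar order

**Theorem 2.** *In the setting of Theorem 1, assume $\kappa>0$. For all $\epsilon,\beta_0>0$ there is $c>0$ such that, for each $\beta\ge\beta_0$, with probability tending to one,*
$$
\big\langle\mathbf 1\{|Q(x)^\circ|\ge\epsilon\}\big\rangle\le e^{-c\beta N},\qquad
\sup_{|Q(x)^\circ|\ge\epsilon}E(x)\le e_n-c .
$$

For XY spins, this says that $N^{-1}\sum_ie^{2i\theta_i}$ vanishes in equilibrium and in all near-ground states.

### C. Chiral order

The reflection $x\mapsto\overline x$ reverses the chiralities $\sin(\theta_i-\theta_j)$ [15]. Their Gibbs averages therefore vanish when $\kappa=1$ and $\lambda=0$. An imaginary part in the couplings acts as a symmetry-breaking field.

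**Corollary 3.** *The function $f(\hat\lambda)=\beta\mathcal P_2(\beta)$ is differentiable, and $\frac12-f'(\hat\lambda)>0$ if and only if $\hat\lambda>1$. In model (1) with Gaussian couplings and $\lambda=0$,*
$$
\mathbb E\langle\cos(\theta_1-\theta_2)\rangle^2\to\tfrac12-f'(\hat\lambda)\quad\text{for }0\le\kappa\le1,
$$
$$
\mathbb E\langle\sin(\theta_1-\theta_2)\rangle^2\to\tfrac12-f'(\hat\lambda)\quad\text{for }0\le\kappa<1 .
$$

Letting $\kappa\uparrow1$ after $N\to\infty$ shows that the real model breaks its reflection symmetry exactly when it has spin glass order.

### D. Ferromagnetic bias

Ref. [4] also writes its model with the ordered signal $x^\star=(1,\dots,1)$. In that form, a strong bias separates real couplings from complex ones.

**Proposition 4.** *In (1), let $W$ be Gaussian, $\kappa\in\{0,1\}$ and $x^\star=(1,\dots,1)$. For $\lambda\le1$, Theorem 1 still holds. There are $c,C>0$ such that, for every sufficiently large $\lambda$, with probability tending to one,*
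$$
\max E\ge\sqrt\lambda+\frac c{\sqrt\lambda}\ \ \text{if }\kappa=0,\qquad
\max E\le\sqrt\lambda+Ce^{-c\lambda}\ \ \text{if }\kappa=1 .
$$

## IV. Anisotropic RSB analysis

In Sections IV and V we work with the Gaussian process $U$. For a set $\Sigma$ of configurations, put
$$
F_N(\Sigma)=\frac1N\,\mathbb E\log\int_\Sigma e^{\beta U}dx,
$$
and write $F_N$ when there is no restriction. Appendix D restores the signal and the general couplings.

### A. A concavity property

The solution of (4) depends only on $t$ and $r=|h|$. Its Hessian has eigenvalue $\phi_{rr}$ along $h$ and eigenvalue $b=\phi_r/r$ in the transverse directions.

**Lemma 5.** *The function $\phi(t,\cdot)$ is convex and 1-Lipschitz, and*
$$
g:=b-\phi_{rr}\ge0 .
$$

In words, the longitudinal susceptibility never exceeds the transverse one. The proof is in Appendix A.

### B. The trial path

Fix a positive semidefinite matrix $Q$ of trace one, and put
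$$
K=\kappa nQ+(1-\kappa)I .
$$
Then $K\succeq0$, $\operatorname{tr}K=n$ and $\xi(A,Q)=A\cdot K$. For $t\in[0,1]$ define
$$
K(t)=\big(K-\ell(t)I\big)_+ ,
$$
where $\ell(t)$ is the unique level between $0$ and the top eigenvalue of $K$ for which $\operatorname{tr}K(t)=nt$. Thus $K(0)=0$ and $K(1)=K$.

Let $V_t$ be the span of the eigenvectors of $K$ with eigenvalue at least $\ell(t)$. Write $\Pi_t$ for the orthogonal projection onto $V_t$ and $d(t)$ for its dimension. The spaces $V_t$ increase with $t$. Except at finitely many times,
$$
\dot K(t)=\frac n{d(t)}\,\Pi_t .\tag{5}
$$

The corresponding path of overlaps is
$$
\pi(t)=\frac tnI+\frac{K(t)^\circ}{\kappa n}\quad(\kappa>0),\qquad \pi(t)=tQ\quad(\kappa=0).
$$
It runs from $0$ to $Q$, and (3) gives $\xi(A,\pi(t))=A\cdot K(t)$. For $\kappa>0$,
$$
\xi(\pi(t))=t^2+\frac1\kappa\Big(\frac{|K(t)|^2}n-t^2\Big).
$$
Since $K(t)\cdot\Pi_t=nt$, differentiation gives
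$$
\frac{d}{dt}\xi(\pi(t))=2t+\frac{2t}\kappa\Big(\frac n{d(t)}-1\Big)\ \ge\ \frac{2nt}{d(t)}.\tag{6}
$$
The final inequality also holds for $\kappa=0$, where $d=n$ and $\xi(\pi(t))=t^2$.

Given $\gamma$ as in (4), we use along this path the order parameter
$$
\tilde\gamma(t)=\frac{d(t)}n\,\gamma(t).\tag{7}
$$
It is again a nondecreasing step function with values in $[0,\beta]$.

For the XY spin glass the construction is simple. The cavity field first moves only along the principal axis of $Q$, with twice the usual variance and half the usual Parisi parameter. After that it moves isotropically.

Let $\tilde\phi$ be the Cole–Hopf solution of
$$
\partial_t\tilde\phi+\dot K\cdot\big(\nabla^2\tilde\phi+\tilde\gamma\,\nabla\tilde\phi\,\nabla\tilde\phi^{\mathsf T}\big)=0,\qquad\tilde\phi(1,\cdot)=\phi(1,\cdot).\tag{8}
$$
Put $\Sigma_{Q,\delta}=\{x:|Q(x)-Q|\le\delta\}$. Guerra's interpolation, written out in Appendix B, gives
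$$
F_N(\Sigma_{Q,\delta})\le\beta\Big[\tilde\phi(0,0)-\frac12\int_0^1\tilde\gamma(t)\,d\xi(\pi(t))\Big]+\frac{n\beta^2\delta^2}2 .\tag{9}
$$

### C. Comparison with the scalar equation

By (6) and (7), the term subtracted in the bracket of (9) is at least $\int_0^1t\gamma\,dt$. It remains to compare $\tilde\phi(0,0)$ with $\phi(0,0)$.

By (5) and (7), Eq. (8) reads
$$
\partial_t\tilde\phi+\frac nd\,\Pi_t\cdot\nabla^2\tilde\phi+\gamma\,|\Pi_t\nabla\tilde\phi|^2=0 .
$$
The nonlinear term now has the same coefficient as in (4). At a point $h\in V_t$, the gradient of the radial function $\phi$ lies in $V_t$, and
$$
\Pi_t\cdot\nabla^2\phi=d\,b-g,\qquad\Delta\phi=nb-g .
$$
Hence $w=\phi-\tilde\phi$ satisfies, for $h\in V_t$,
$$
\partial_tw+\frac nd\,\Pi_t\cdot\nabla^2w+\gamma\,\big(\Pi_t\nabla(\phi+\tilde\phi)\big)\cdot\nabla w=-\Big(\frac nd-1\Big)g .
$$

Let $B$ be a standard Brownian motion in $\mathbb R^n$, and consider
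$$
dh_t=\gamma(t)\,\Pi_t\nabla(\phi+\tilde\phi)(t,h_t)\,dt+\sqrt{2n/d(t)}\;\Pi_t\,dB_t,\qquad h_0=0.\tag{10}
$$
The drift is bounded and Lipschitz in $h$. Because the spaces $V_t$ increase, $h_t\in V_t$ at all times. Itô's formula and $w(1,\cdot)=0$ therefore give
$$
\phi(0,0)-\tilde\phi(0,0)=D(Q,\gamma):=\mathbb E\int_0^1\Big(\frac n{d(t)}-1\Big)g(t,h_t)\,dt .
$$
By Lemma 5, $D\ge0$. We have proved that, for every $Q$ and $\gamma$,
$$
F_N(\Sigma_{Q,\delta})\le\beta\big[\mathcal P(\gamma)-D(Q,\gamma)\big]+\frac{n\beta^2\delta^2}2.\tag{11}
$$

Appendix C shows that the gain $D$ is strictly positive for anisotropic $Q$, uniformly down to zero temperature.

**Lemma 6.** *Let $\kappa,\epsilon,\beta_0>0$. There is $c_1=c_1(n,\kappa,\epsilon,\beta_0)>0$ such that $D(Q,\gamma)\ge c_1$ whenever $|Q^\circ|\ge\epsilon$, $\beta\ge\beta_0$ and $\mathcal P(\gamma)\le\mathcal P_n(\beta)+1$.*

Cover the compact set of positive semidefinite matrices of trace one by finitely many balls of radius $\delta$ centered in it. Do the same for its subset $|Q^\circ|\geq\epsilon$, and discard pieces whose configurations have measure zero. Each restricted free entropy has variance $O(1/N)$ by the Gaussian Poincaré inequality. So $F_N$ of a finite union equals the largest $F_N$ of a piece, up to $o(1)$. Optimizing (11) over $\gamma$ and letting $\delta\to0$, we obtain
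$$
\limsup_NF_N\le\beta\mathcal P_n(\beta),\qquad
\limsup_NF_N\big(\{|Q^\circ|\ge\epsilon\}\big)\le\beta\big(\mathcal P_n(\beta)-c_1\big),\tag{12}
$$
where the second bound is for $\kappa>0$ and $\beta\geq\beta_0$.

## V. The matching lower bound

### A. The enriched model

Given $0=s_0<s_1<\dots<s_k<s_{k+1}=1$, let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle probability cascade with parameters $s_1,\dots,s_k$. Let $\alpha\wedge\alpha'$ be the length of the common initial segment of $\alpha$ and $\alpha'$. We use two standard facts about weights $v_\alpha e^{X(\alpha)}$, where $X(\alpha)$ is a function of independent Gaussian variables attached to the ancestors of $\alpha$ [16].

- The quantity $\mathbb E\log\sum_\alpha v_\alpha e^{X(\alpha)}$ is computed by the recursion $X_{j-1}=s_j^{-1}\log\mathbb E_je^{s_jX_j}$, where $\mathbb E_j$ averages over level $j$.
- For two samples from the normalized weights, the averaged probability that $\alpha\wedge\alpha'=j$ is $s_{j+1}-s_j$.

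Let $\mathcal Q$ be the set of square-integrable, right-continuous, nondecreasing paths from $[0,1)$ to the positive semidefinite matrices. Suppose that $\mathsf q\in\mathcal Q$ equals $\mathsf q_j$ on $[s_j,s_{j+1})$. Take independent centered Gaussian fields $z_i(\alpha)\in\mathbb R^n$ with covariance $\mathsf q_{\alpha\wedge\alpha'}$, and set
$$
G_N(\beta,\mathsf q)=\frac1N\mathbb E\log\sum_\alpha v_\alpha\!\int\! e^{\beta U(x)-\frac{N\beta^2}2\xi(Q(x))+\sum_iz_i(\alpha)\cdot x_i-\frac N2\mathsf q_k\cdot Q(x)}dx .
$$
The function $\psi(\mathsf q)=G_N(0,\mathsf q)$ does not depend on $N$. With $A$ the overlap of two replicas, Gaussian integration by parts gives
$$
dG_N=-\tfrac12\,\mathbb E\big\langle\xi(A)\,d(\beta^2)+A\cdot d\mathsf q_{\alpha\wedge\alpha'}\big\rangle.\tag{13}
$$
Since $|A|\le1$, the function $G_N$ is $\frac12$-Lipschitz in $\mathsf q$ for the $L^1$ norm. It therefore extends to $\mathcal Q$.

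The input we need is the Parisi formula for convex enriched models of Chen and Mourrat [7, Sec. 8], which builds on [6]. In our normalization it reads as follows.

**Theorem (Chen–Mourrat).** *Let $\xi(A)=n|A|^2$. For every bounded $\mathsf q\in\mathcal Q$,*
$$
G(\mathsf q):=\lim_NG_N(\beta,\mathsf q)=\inf_{\mathsf q'}\Big\{\psi(\mathsf q')+\frac1{8n\beta^2}\int_0^1|\mathsf q'-\mathsf q|^2\Big\},\tag{14}
$$
*where $\mathsf q'-\mathsf q$ ranges over the bounded paths in $\mathcal Q$.*

The infimum is unchanged if $\mathsf q'$ ranges over all of $\mathcal Q$. To see this, integrate (13) along the segment from $(0,\mathsf q')$ to $(\beta^2,\mathsf q)$ and use
$$
\tfrac12\big(A\cdot(\mathsf q'-\mathsf q)-n\beta^2|A|^2\big)\le\frac{|\mathsf q'-\mathsf q|^2}{8n\beta^2}.
$$

Over $\mathcal Q$ the infimum is attained. Indeed, $\psi$ is Lipschitz, so a minimizing sequence is bounded in $L^2$. By Helly's theorem a subsequence converges almost everywhere, and hence in $L^1$. Fatou's lemma handles the quadratic term.

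### B. Minimizers are isotropic

Keep $\xi(A)=n|A|^2$, and take $\mathsf q(u)=\varepsilon uI$ with $0<\varepsilon\le1$. Let $\rho$ be a $C^1$ path on $[0,1]$ of traceless symmetric matrices with $\rho(0)=0$. For small $|\eta|$ we have $\mathsf q+\eta\rho\in\mathcal Q$. We claim that
$$
G(\mathsf q+\eta\rho)\ge G(\mathsf q)-C\eta^2,\tag{15}
$$
with $C$ independent of $\eta$.

Discretize $\mathsf q+\eta\rho$ on the grid $s_j=j/M$. At level $j$ the field is a standard Gaussian vector multiplied by
$$
L_j=\Big(\frac\varepsilon MI+\eta\big(\rho(s_j)-\rho(s_{j-1})\big)\Big)^{1/2}.
$$
Regard the $L_j$, and the matrix $\mathsf q_k$ in the last term of the exponent, as independent variables. The exponent is affine in them, so $G_N$ is jointly convex in them. It is also invariant when they are all conjugated by the same orthogonal matrix.

By Jensen's inequality for the Haar measure, $G_N$ does not increase when each of these matrices is replaced by the multiple of $I$ with the same trace. Because $\rho$ is traceless, $(\operatorname{tr}L_j/n)^2=(\varepsilon/M)(1+O(\eta^2))$, and $\operatorname{tr}\mathsf q_k$ does not depend on $\eta$. The Lipschitz bound shows that the resulting value is $G_N(\beta,\mathsf q)+O(\eta^2+1/M)$. Letting $M\to\infty$ and then $N\to\infty$ proves (15).

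Let $\mathsf q^*\in\mathcal Q$ be a minimizer for $G(\mathsf q)$. Using it as a trial path for $G(\mathsf q+\eta\rho)$ gives
$$
G(\mathsf q+\eta\rho)\le G(\mathsf q)-\frac\eta{4n\beta^2}\int_0^1\rho\cdot\mathsf q^*+C\eta^2 .
$$
Comparing with (15) for both signs of $\eta$, we find $\int\rho\cdot\mathsf q^*=0$. As $\rho$ is arbitrary, $\mathsf q^*(u)$ is a multiple of $I$ for almost every $u$.

The $L^2$ norm of $\mathsf q^*$ is bounded uniformly in $\varepsilon$. Writing $\mathsf q^*=2\beta^2pI$ and letting $\varepsilon\to0$, we conclude that
$$
G(0)=\inf_p\Big\{\psi(2\beta^2pI)+\frac{\beta^2}2\int_0^1p^2\Big\},\tag{16}
$$
where $p$ ranges over nonnegative nondecreasing functions in $L^2$.

### C. Return to the original model

By (13) and $|\operatorname{tr}A|\le1$, replacing $p$ by $\min(p,1)$ raises $\psi$ by at most $\beta^2\int(p-1)_+$. It lowers the quadratic term by at least as much. By density we may therefore restrict (16) to step functions with values in $[0,1]$.

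These correspond to the functions $\gamma$ of Section III through $\gamma(t)=\beta\,\mathrm{Leb}\{u:p(u)\le t\}$. The cascade recursion is the Cole–Hopf solution of (4), and
$$
\beta\phi(0,0)=\psi(2\beta^2pI)+\beta^2,\qquad \beta\int_0^1t\gamma\,dt=\frac{\beta^2}2\Big(1-\int_0^1p^2\Big).
$$
Hence $G(0)=\beta\mathcal P_n(\beta)-\beta^2/2$.

In model (1), integration by parts gives $\partial_\kappa G_N(\beta,0)=-\frac{\beta^2}2\mathbb E\langle|S|^2\rangle\le0$. So $G_N(\beta,0)$ is smallest at $\kappa=1$, which is the case just treated. Finally, (3) gives $\xi(Q(x))\ge1$, and so $F_N\ge G_N(\beta,0)+\beta^2/2$. In both models, therefore,
$$
\liminf_NF_N\ge\beta\mathcal P_n(\beta).\tag{17}
$$
Theorems 1 and 2 follow from (12), (17) and Appendix D.

## VI. Discussion

In the fully random phase, the XY spin glass, the gauge glass and the planted XY model have the same free entropy. Real couplings do reward collinear configurations with a larger variance. The rescaling (7) absorbs that reward. What remains is that a cavity field confined to fewer directions fluctuates more along itself, where the susceptibility is smaller.

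Two cases are not covered. For $\kappa<0$, where the imaginary part of the couplings dominates, $\xi$ is not convex and the interpolation behind (9) fails. For $\lambda>1$ with a uniformly random signal, we expect the independence of $\kappa$ to persist, but we have not proved it. The diffusion (10) would then start outside $V_0$, and the source term would have no fixed sign.

With an ordered signal and large $\lambda$ the independence is false, by Proposition 4. This agrees with the special role of a uniform field in vector spin glasses [17].

## Appendix A: Proof of Lemma 5

Propagating a GHS inequality by a maximum principle is an idea from [18].

On an interval $[t,t']$ where $\gamma$ is constant,
$$
\phi(t,h)=\gamma^{-1}\log\mathbb E\exp\Big(\gamma\,\phi\big(t',h+\sqrt{2(t'-t)}\,z\big)\Big),
$$
with $z$ standard Gaussian. For $\gamma=0$ this is read as a plain expectation. The operation preserves radial symmetry, convexity, the Lipschitz constant 1, and boundedness of the spatial derivatives of every positive order. The last two properties hold for $\tilde\phi$ for the same reason.

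Put $\omega=b_r/r=-g/r^2$. Since $b(r)=\int_0^1\phi_{rr}(ur)\,du$ and $\omega(r)=\int_0^1b_{rr}(ur)\,du$, both are smooth, even and bounded in $r$, with bounded derivatives.

Let $\Delta_k=\partial_r^2+\frac{k-1}r\partial_r$ be the radial Laplacian of $\mathbb R^k$. It satisfies $(r^{-1}\partial_r)\Delta_k=\Delta_{k+2}(r^{-1}\partial_r)$. Apply $r^{-1}\partial_r$ to (4) once and then again, using $\phi_{rr}=b+r^2\omega$. This gives
$$
\partial_tb+\Delta_{n+2}b+2\gamma\,b\,\phi_{rr}=0,\tag{A1}
$$
$$
\partial_t\omega+\Delta_{n+4}\omega+2\gamma\,\phi_r\,\omega_r+2\gamma(3b+\phi_{rr})\,\omega=0.\tag{A2}
$$

For the terminal condition, the product formula for Bessel functions gives
$$
\int_{S^{n-1}}e^{\beta h\cdot x}dx=\prod_{k\ge1}\Big(1+\frac{\beta^2r^2}{j_k^2}\Big),
$$
where the $j_k$ are the positive zeros of $J_{n/2-1}$. Hence $b(1,r)=2\beta\sum_k(j_k^2+\beta^2r^2)^{-1}$ decreases in $r$, and $\omega(1,\cdot)\le0$.

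Equation (A2) is a linear parabolic equation on $\mathbb R^{n+4}$ with bounded coefficients, and $\omega$ is a bounded solution. The Feynman–Kac formula gives $\omega\le0$ at all times. Thus $g\ge0$. ∎

## Appendix B: The interpolation bound

We prove (9). Choose $0=t_0<\dots<t_k=1$ so that $\dot K$ is constant and $\tilde\gamma=\beta s_j$ on $[t_{j-1},t_j)$. The right side of (9) is continuous in the $s_j$, so we may assume $0<s_1<\dots<s_k<1$.

On the corresponding cascade, take independent centered Gaussian fields $z_i(\alpha)$ and $y(\alpha)$ with covariances $2K(t_{\alpha\wedge\alpha'})$ and $\xi(\pi(t_{\alpha\wedge\alpha'}))$. They exist by (5) and (6). The matrices $\pi(t)$ themselves need not be positive. Define
$$
\varphi(\tau)=\frac1N\mathbb E\log\sum_\alpha v_\alpha\int_{\Sigma_{Q,\delta}}e^{\beta\sqrt\tau\,(U(x)+\sqrt N\,y(\alpha))+\beta\sqrt{1-\tau}\sum_iz_i(\alpha)\cdot x_i}\,dx .
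$$
We have $\xi(A)+\xi(\pi(t))-2A\cdot K(t)=\xi(A-\pi(t))$. Integration by parts therefore gives
$$
\varphi'(\tau)=\frac{\beta^2}2\,\mathbb E\Big\langle\xi\big(Q(x)-Q\big)-\xi\big(A(x,x')-\pi(t_{\alpha\wedge\alpha'})\big)\Big\rangle\le\frac{n\beta^2\delta^2}2 .
$$

The cascade recursion gives
$$
\varphi(1)=F_N(\Sigma_{Q,\delta})+\frac\beta2\int_0^1\tilde\gamma\,d\xi(\pi).
$$
At $\tau=0$ we drop the constraint on $x$. The sites then decouple, and the recursion gives $\varphi(0)\le\beta\tilde\phi(0,0)$. This proves (9). ∎

## Appendix C: Proof of Lemma 6

Constants here depend only on $n,\kappa,\epsilon,\beta_0$. We may assume $\epsilon\le1$, since $|Q^\circ|\le1$.

**Some direction is switched on late.** Let $\mu$ be the smallest eigenvalue of $Q$. We have $d(t)<n$ for $t<\kappa(1-n\mu)$. Moreover,
$$
1-n\mu=\operatorname{tr}(Q-\mu I)\ge|Q-\mu I|\ge|Q^\circ|\ge\epsilon .
$$
So $n/d-1\ge1/(n-1)$ on $[0,t_*]$, where $t_*=\kappa\epsilon/2\le1/2$.

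**The function $\gamma$ is bounded there.** Let $v$ be the barycenter of the spherical cap on which the first coordinate is at least $\beta/(1+\beta)$. Restricting the integral in (4) to the cap and using Jensen's inequality gives
$$
\phi(1,h)\ge v\cdot h-C\beta^{-1}\log(2+\beta)\geq v\cdot h-C' .
$$
Equation (4) is explicitly solvable for affine terminal data, and it preserves order. Hence $\phi(0,0)\ge|v|^2\int\gamma-C'$. Since $(1-|v|^2)\beta\le2$, we get
$$
\mathcal P(\gamma)\ge\int_0^1(1-t)\gamma\,dt-C'-2\ge\frac{\gamma(1/2)}8-C'-2 .
$$
On the other hand, $\mathcal P_n(\beta)\le\mathcal P(0)\le\sqrt{2n}$. Thus $\gamma$ is at most a constant $\gamma_0$ on $[0,1/2]$.

**The function $g$ has mass on a fixed interval.** The last term of (A1) is nonnegative. Therefore
$$
b(t,1)\ge\mathbb E\,b\big(1,|e+\sqrt{2(1-t)}\,z|\big),
$$
where $e$ is a unit vector and $z$ is standard Gaussian in $\mathbb R^{n+2}$. The terminal value $b(1,r)$ decreases in $r$. It increases in $\beta$, because $\phi_r(1,r)$ is an increasing function of $\beta r$. Restricting to $\sqrt2|z|\le1$ gives $b(t,1)\ge c_0>0$ for all $t$.

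Also $0\le g\le b\le1/r$. With $r_0=2/c_0$ and $b_r=-g/r$, it follows that
$$
\int_1^{r_0}g(t,r)\,dr\ge b(t,1)-b(t,r_0)\ge c_0/2.\tag{C1}
$$

**The diffusion visits that interval.** Fix $t\in[t_*/2,t_*]$, and put
$$
X=g(t,h_t)\,\mathbf 1\{1\le|h_t|\le r_0\}\in[0,1].
$$
On $[0,t_*]$, the drift in (10) lies in $V_t$ and has norm at most $2\gamma_0$. Girsanov's theorem removes it with a density of second moment at most $e^{\gamma_0^2}$. Writing $\mathbb E_0$ for the new expectation, the Cauchy–Schwarz inequality gives $\mathbb EX\ge e^{-\gamma_0^2}(\mathbb E_0X)^2$.

Under $\mathbb E_0$, the vector $h_t$ is centered Gaussian with covariance $2K(t)$. Its principal coordinate has variance at least $t_*$, and its total variance is at most $n$. With probability bounded below, the other coordinates have norm at most $1/2$. Conditionally on such values, $|h_t|$ has a density bounded below on $[1,r_0]$.

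By (C1), $\mathbb E_0X\ge c>0$. Integrating over $t\in[t_*/2,t_*]$ proves the lemma. ∎

## Appendix D: Signal, general couplings and ground states

Throughout, $\Sigma$ is either the whole configuration space or $\{|Q^\circ|\ge\epsilon\}$.

**The signal.** Let $W$ be Gaussian and $\lambda<1$ in model (1). Up to a negligible constant, the signal adds $N\sqrt\lambda\,|R(x,x^\star)|^2$ to $U(x)$. The sum lies between $U(x)$ and
$$
\tilde U(x)=U(x)+N\sqrt\lambda\;\xi\big(A(x,x^\star)\big).
$$
Given $x^\star$, the process $\tilde U$ is a Cameron–Martin shift of $U$. Its law therefore has density
$$
\mathcal L=\int\exp\Big(\sqrt\lambda\,U(x^\star)-\frac{N\lambda}2\xi(Q(x^\star))\Big)dx^\star
$$
with respect to that of $U$.

Now $\mathbb E\mathcal L^2=\iint e^{N\lambda(|R|^2+\kappa|S|^2)}dx\,dx'$. For independent uniform $x_i,x_i'$, the phases $\overline{x_i}x_i'$ and $x_ix_i'$ are independent and uniform. With $z$ a circular complex Gaussian of unit variance,
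$$
\iint e^{N\lambda|R|^2}dx\,dx'=\mathbb E\,I_0\big(2\sqrt{\lambda/N}\,|z|\big)^N\le\mathbb Ee^{\lambda|z|^2}=\frac1{1-\lambda}.\tag{D1}
$$
Hence $\mathbb E\mathcal L^2\le(1-\lambda)^{-2}$.

The variable $X=N^{-1}\log\int_\Sigma e^{\beta U}dx$ has variance $O(1/N)$, so $\mathbb E[\mathcal L(X-\mathbb EX)]\to0$. Thus $U$ and $\tilde U$ have the same restricted free entropy up to $o(1)$, and so does the planted model between them. The case $\lambda=1$ follows because the free entropy is $\beta$-Lipschitz in $\sqrt\lambda$.

**General couplings.** The moments $\mathbb E|W|^2$ and $\mathbb EW^2$ determine the covariance of $(\operatorname{Re}W,\operatorname{Im}W)$. The third derivatives of $N^{-1}\log\int_\Sigma e^Hdx$ in a single coupling are $O(N^{-5/2})$. Replacing the couplings one at a time by Gaussians of the same covariance therefore changes the expectation by $O(N^{-1/2})$ in total. This is the usual universality argument; compare [19].

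The first derivatives are $O(N^{-3/2})$, and each $x_i^\star$ has influence $O(1/N)$. The Efron–Stein inequality gives variance $O(1/N)$. Together with (12) and (17), this proves the positive-temperature statements of Theorems 1 and 2.

**Ground states.** With probability tending to one, $\|W\|_{\rm op}\le3\sqrt N$ [20]. On this event, moving every spin by at most $1/\beta$ changes $E$ by at most $C/\beta$ and $Q$ by at most $2/\beta$. For $\beta\ge2$, this neighborhood of a configuration $x$ has measure at least $(C\beta)^{-(n-1)N}$. Whenever $\Sigma$ contains it,
$$
E(x)\le\frac1{\beta N}\log\int_\Sigma e^Hdx+\frac{C\log\beta}\beta.\tag{D2}
$$

Conversely, $(\beta N)^{-1}\log Z\le\max E$. The left side is nondecreasing in $\beta$, and its limit $\mathcal P_n(\beta)$ is at most $\sqrt{2n}$. So $e_n$ exists, and (D2) gives $\max E\to e_n$ in probability.

If $|Q(x)^\circ|\ge\epsilon$, we may take $\Sigma=\{|Q^\circ|\ge\epsilon/2\}$ in (D2) once $\beta\ge4/\epsilon$. The constant $c_1$ in (12) is uniform for $\beta\ge1$. Choosing $\beta$ large proves the last statement of Theorem 2. ∎

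## Appendix E: Chiral order and ferromagnetic bias

**Proof of Corollary 3.** As a limit of free entropies, $f$ is convex in $\beta$. Rescaling $p$ in (16) gives
$$
f(\hat\lambda)-\frac{\hat\lambda}2=\inf_p\Big\{\psi(2pI)+\frac1{2\hat\lambda}\int_0^1p^2\Big\},\tag{E1}
$$
which is concave in $1/\hat\lambda$. The two properties together exclude a corner, so $f$ is differentiable.

For $\hat\lambda<1$ and $\kappa=0$, Eq. (D1) bounds $\mathbb EZ^2/(\mathbb EZ)^2$. The Paley–Zygmund inequality and concentration then give $f=\hat\lambda/2$, which extends to $\hat\lambda=1$ by continuity.

For a small constant $p$, the expansion $\log I_0(2r)=r^2-r^4/4+O(r^6)$ gives $\psi(2pI)=-p^2/2+O(p^3)$. So (E1) is negative when $\hat\lambda>1$. A concave function that is negative on $(0,1)$ and zero at $1$ has positive slope on $(0,1)$. Hence $f'<1/2$ exactly when $\hat\lambda>1$.

Next put $a_\pm=\hat\lambda(1\pm\kappa)/2$. Splitting the couplings into real and imaginary parts gives $\beta U=\sqrt{a_+}\,U_++\sqrt{a_-}\,U_-$, where the $U_\pm$ are independent with covariances $N(|R|^2\pm|S|^2)$. Integration by parts yields
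$$
\partial_{a_\pm}F_N=\tfrac12\,\mathbb E\big\langle1\pm2|Q^\circ|^2-|R|^2\mp|S|^2\big\rangle .
$$
For $\kappa>0$, the term in $Q^\circ$ vanishes in the limit by Theorem 2. Up to $O(1/N)$, the quantity $\frac12\mathbb E\langle|R|^2\pm|S|^2\rangle$ equals $\mathbb E\langle\cos(\theta_1-\theta_2)\rangle^2$ for the upper sign and $\mathbb E\langle\sin(\theta_1-\theta_2)\rangle^2$ for the lower sign.

The function $F_N$ is convex in $(\sqrt{a_+},\sqrt{a_-})$ and converges to $f(a_++a_-)$ on $a_+\ge a_-\ge0$. So both derivatives converge to $f'$ when $0<\kappa<1$, and the $a_+$ derivative does so when $\kappa=1$.

When $\kappa=0$, invariance under the rotation of one spin makes the two averages equal. Their sum is $1-2\partial_{\hat\lambda}F_N+O(1/N)$, which tends to $1-2f'$. ∎

**Proof of Proposition 4.** Let $\lambda<1$. For $\kappa=0$, a gauge transformation makes $x^\star$ uniform on the circle, and Theorem 1 applies.

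For $\kappa=1$, it makes $x^\star$ uniform on $\{\pm1\}^N$. Then $\xi(A(x,x^\star))=2|R(x,x^\star)|^2$, so the signal is the shift of Appendix D with $\sqrt\lambda/2$ in place of $\sqrt\lambda$. Its density satisfies $\mathbb E\mathcal L^2=\mathbb Ee^{N\lambda R^2/2}\le(1-\lambda)^{-1/2}$, where $R$ is now an average of $N$ random signs. The rest of Appendix D applies, including the passage to $\lambda=1$.

Now let $\lambda$ be large. Put $m=N^{-1}\sum_ix_i$ and $\zeta=W\mathbf 1/\sqrt N$, so that
$$
E(x)=N^{-3/2}x^*Wx+\sqrt\lambda\,|m|^2+o(1).
$$
The $\zeta_i$ are Gaussian with pairwise correlations $O(1/N)$, so their empirical averages obey the law of large numbers. We work on the event $\|W\|_{\rm op}\le3\sqrt N$.

For $\kappa=0$, take $x_i=\exp(i\eta\operatorname{sgn}\operatorname{Im}\zeta_i)$. Expanding the quadratic form gives
$$
E(x)\ge\sqrt\lambda+\frac{\sin2\eta}{\sqrt\pi}-(\sqrt\lambda+3)\sin^2\eta-o(1).
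$$
The choice $\eta=1/(2\sqrt\lambda)$ proves the first bound.

For $\kappa=1$, rotate $x$ so that $m\in[0,1]$, and put $u_i=1-\operatorname{Re}x_i\in[0,2]$. Then $|x_i-1|^2=2u_i$ and $m^2\le1-N^{-1}\sum_iu_i$. Since $\zeta$ is real, expanding around $\mathbf 1$ gives
$$
\begin{aligned}
E(x)&\le\sqrt\lambda+\frac1N\sum_iu_i\big(2|\zeta_i|+6-\sqrt\lambda\big)+o(1)\\
&\le\sqrt\lambda+\frac2N\sum_i\big(2|\zeta_i|+6-\sqrt\lambda\big)_++o(1).
\end{aligned}
$$
The last average converges to a Gaussian tail integral bounded by $Ce^{-c\lambda}$. This proves the second bound. ∎
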